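# Optimal Communication for Federated Learning in Multi-Tier Networks with Vertical and Horizontal Data Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex training in a two-tier network where features are split across silos and samples are split across the clients of each silo. Das, Castiglia, Wang, and Patterson showed that their algorithm TDCD reaches expected squared gradient norm $O(R^{-1/2})$ in $R$ rounds. It therefore exchanges $O(\epsilon^{-4})$ real-valued embeddings to find an $\epsilon$-stationary point. We give a recursive variant that attains $O(R^{-2/3})$ under the same assumptions and also handles arbitrarily heterogeneous clients.

We then show that the communication complexity of the problem, for smooth models, is $\Theta(\epsilon^{-3})$ bits. The upper bound has no factor of $\log(1/\epsilon)$ and does not depend on the number of samples or parameters. The lower bound holds for every randomized protocol, with unlimited rounds and local computation, even for two silos, scalar embeddings, and the squared loss.

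## 1 Introduction

Organizations that serve the same people often record different things about them and are unable to pool their records. Federated learning lets them fit a joint model by exchanging messages. The participants hold different samples in *horizontal* federated learning and different features in *vertical* federated learning. Both splits can occur together. For example, a hospital group and a pharmacy chain hold different features of the same patients, and each spreads its records over many branches.

Das et al. [1] formalized this two-tier setting and proposed Tiered Decentralized Coordinate Descent (TDCD). In each round of TDCD, the silos exchange embeddings of a mini-batch, and their clients then take $Q$ local steps of size $\eta$. The main theorem of [1] bounds the average expected squared gradient norm over $R$ rounds by

$$
\frac{4\Delta}{\eta QR}+4\left(\eta LQ+4\eta^2Q^2L_{\max}^2+8\eta^3Q^3LL_{\max}^2\right)\sum_{j=1}^N\sigma_j^2, \tag{1}
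$$

provided $\eta\le 1/(8Q\max(L,L_{\max}))$. Here $\Delta$ is the initial suboptimality, $L$ and $L_{\max}$ are smoothness constants, and $\sigma_j^2$ is the gradient variance in silo $j$.

Tuning $\eta$ gives the rate $O(R^{-1/2})$. The bound depends on $\eta$ and $Q$ only through their product, so it shows no gain from local steps. It also requires each client's gradient to be unbiased for the global objective.

We ask how much communication this problem actually needs. Lower bounds for stochastic optimization do not answer the question, because they charge for every gradient evaluation. A silo can process all of its own data without communicating, and it can send messages other than embeddings.

We prove three results.

1. **A faster rate (Theorem 1).** Our algorithm, Recursive TDCD (RTDCD), converges at rate $O(R^{-2/3})$ under the assumptions of [1], with at most twice as many embeddings per round. The constant $L$ appears in the bound only as $L/Q$. Individual clients need not be unbiased.
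2. **A bound in bits (Theorem 2).** For smooth models, a quantized version reaches expected squared gradient norm $\epsilon^2$ with $O(\epsilon^{-3})$ bits. The expected number of bits per embedding stays bounded as $\epsilon\to0$.
3. **A matching lower bound (Theorem 3).** Every protocol needs $\Omega(\epsilon^{-3})$ bits. No method can therefore improve the exponent $2/3$ when the bandwidth per round is fixed.

### 1.1 Related Work

Local steps for vertical federated learning were analyzed by Liu et al. [2]. Yu et al. [3] carried the analysis of TDCD over to a related hybrid architecture. Castiglia et al. [4] retain the rate $O(R^{-1/2})$ with compressed embeddings, provided the compression error vanishes. Valdeira et al. [5] remove that proviso by error feedback. They reach $O(1/R)$ with batches of size $\Omega(\epsilon^{-2})$, which at a fixed compression ratio again amounts to order $\epsilon^{-4}$ communication. Zhang et al. [6] use SVRG and SAGA, whose cost grows with the number of samples. Rates for convex hybrid and vertical problems appear in [7–9].

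Our upper bounds build on known tools. The recursive gradient estimator comes from SARAH [10] and SPIDER [11], and the exponent $2/3$ is SPIDER's exponent for centralized optimization. Corrected local steps go back to DANE [12]. Running them on a single client with a recursive estimator follows Murata and Suzuki [13] and Patel et al. [14], who treat horizontal partitions. Zindari et al. [15] show that local steps help in weakly coupled games. Theorem 1 adapts these ideas to the two-tier setting.

Theorem 2 compresses differences, as MARINA does [16]. It removes bias by the randomized telescoping of McLeish [17] and Rhee and Glynn [18], which was applied to gradient compression in [19]. The additional difficulty here is that a quantized embedding passes through a nonlinear loss before it yields a gradient.

The closest lower bound is that of Arjevani et al. [20], who show that $\Omega(\epsilon^{-3})$ stochastic gradient *queries* are needed under mean-squared smoothness. Peng et al. [21] prove tight query bounds for finite sums with individually smooth terms. We borrow from [20] the plan of using $1/\epsilon$ stages of cost $1/\epsilon^2$ each, with the noise concentrated on one stage at a time.

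For feature-partitioned convex problems, Chen et al. [22] bound the number of rounds of a restricted class of algorithms. Unrestricted bit lower bounds are known for convex optimization, where they are governed by the dimension [23, 24], and for discrete local search [25]. Like [23], we argue that any solution must encode much of the other party's input. To our knowledge, Theorems 2 and 3 are the first matching dimension-free bounds on the bits needed for non-convex vertical or two-tier training.

### 1.2 Paper Outline

Section 2 sets up the problem and Section 3 describes RTDCD. Section 4 states its convergence rate, and Section 5 states the bounds on communication. Section 6 concludes. The three theorems are proved in Appendices A, B, and C.

## 2 System Model and Problem Formulation

We use the model of [1].

### 2.1 System Architecture and Training Data

There are $N$ silos and $M$ samples. Silo $j$ has one hub and $K_j$ clients. Hubs talk to one another, and a client talks only to its own hub. For each sample $p$, exactly one client of silo $j$ stores that silo's features $X_j^{(p)}$, together with the label $y^{(p)}$. The participants share a random seed.

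### 2.2 Model Formulation and Loss Function

Silo $j$ owns the block $\theta_j$ of the model $\theta=(\theta_1,\dots,\theta_N)$. It maps sample $p$ to an *embedding* $h_j(\theta_j;X_j^{(p)})\in\mathbb R^d$. The objective is

$$
\mathcal L(\theta)=\frac1M\sum_{p=1}^Mf_p(\theta),\qquad f_p(\theta)=\ell\Big(\sum_{j=1}^Nh_j(\theta_j;X_j^{(p)});\,y^{(p)}\Big).
$$

We write $\nabla_j$ for the gradient in block $j$, $\theta_{-j}$ for the other blocks, and $\mathcal L_{\inf}=\inf\mathcal L$. Training starts from a fixed point $\theta^{\rm init}$. At the end, each hub $j$ must hold its own block of an output $\hat\theta$. The output is *$\epsilon$-stationary* if $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2$.

## 3 Proposed Algorithm

For a mini-batch $\zeta$, let $\zeta_{k,j}$ be the part held by client $k$ of silo $j$. Let $g_{k,j}(\theta;\zeta)$ be the average of $\nabla_jf_p(\theta)$ over $p\in\zeta_{k,j}$.

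An *exchange* at $(\theta,\zeta)$ is the communication step of TDCD. The clients compute the embeddings of $\zeta$ at $\theta$, and the hubs swap them and forward them to the relevant clients. Afterwards a client can evaluate $g_{k,j}(w_j,\theta_{-j};\zeta)$ for any $w_j$, and hub $j$ can collect

$$
G_j(\theta;\zeta)=\sum_k\omega_{k,j}\,g_{k,j}(\theta;\zeta).
$$

The weights are either $\omega_{k,j}=1/K_j$, as in [1], or $\omega_{k,j}=|\zeta_{k,j}|/|\zeta|$. We write $G=(G_1,\dots,G_N)$. For each mini-batch, hub $j$ names one client with $\zeta_{k,j}\neq\emptyset$ as its *delegate*. We write $g_j$ for that client's function $g_{k,j}$.

**Algorithm 1: Recursive TDCD (RTDCD).** All silos act in parallel. Starting from $\theta^0=\theta^{\rm init}$, repeat the following *epoch* $E$ times.

1. **Calibration.** For $P$ rounds, draw a fresh mini-batch $\zeta$ and perform an exchange at $(\theta^0,\zeta)$. Hub $j$ sets $v_j^0$ to the average of the $P$ vectors $G_j(\theta^0;\zeta)$.
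2. **Training.** For rounds $s=0,\dots,S-1$:
   - Draw a fresh $\zeta$ and perform an exchange at $(\theta^s,\zeta)$.
   - If $s\ge1$, also perform an exchange at $(\theta^{s-1},\zeta)$ in the same messages, and set
   $$v_j^s=v_j^{s-1}+G_j(\theta^s;\zeta)-G_j(\theta^{s-1};\zeta).$$
   - Hub $j$ sends $v_j^s$ to its delegate. The delegate sets $w_j^{s,0}=\theta_j^s$ and, for $q=0,\dots,Q-1$, computes
   $$u_j^{s,q}=v_j^s+g_j(w_j^{s,q},\theta_{-j}^s;\zeta)-g_j(\theta^s;\zeta),\qquad w_j^{s,q+1}=w_j^{s,q}-\eta u_j^{s,q}.$$
   - The delegate returns $\theta_j^{s+1}=w_j^{s,Q}$ to the hub.
3. Use $\theta^S$ as the point $\theta^0$ of the next epoch.

The output $\hat\theta$ is one of the $ESQ$ points $w^{s,q}$ with $q<Q$, chosen uniformly with the shared seed.

The vector $v^s$ tracks $\nabla\mathcal L(\theta^s)$. During training, a mini-batch is used only to estimate how the gradient has changed, so the noise it adds is proportional to the length of the last move. Each local step corrects $v_j^s$ for the movement of block $j$, using stale embeddings from the other silos.

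**Remark 1.** The algorithm uses $E(P+S)$ rounds. Compared with TDCD, a round carries at most twice as many embeddings and needs at most one more trip between a hub and its clients. Only embeddings cross between silos.

## 4 Convergence Analysis

**Assumption 1.** The gradient $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L(\theta^{\rm init})-\mathcal L_{\inf}\le\Delta$.

**Assumption 2.** For all $\theta$ and $\theta'$, we have $\mathbb E_\zeta G(\theta;\zeta)=\nabla\mathcal L(\theta)$, $\ \mathbb E_\zeta\|G(\theta;\zeta)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$, and

$$
\mathbb E_\zeta\|G(\theta';\zeta)-G(\theta;\zeta)-\nabla\mathcal L(\theta')+\nabla\mathcal L(\theta)\|^2\le\delta^2\|\theta'-\theta\|^2 .
$$

**Assumption 3.** For all $\zeta$, $\theta$, and $w$,

$$
\sum_j\|g_j(w_j,\theta_{-j};\zeta)-g_j(\theta;\zeta)-\nabla_j\mathcal L(w)+\nabla_j\mathcal L(\theta)\|^2\le\kappa^2\|w-\theta\|^2 .
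$$

When $Q=1$, this assumption is dropped and we set $\kappa=0$.

These assumptions follow from those of [1]. There, in addition to Assumption 1, each $g_{k,j}$ is $L_{\max}$-Lipschitz and unbiased, with variance at most $\sigma_j^2$. With weights $1/K_j$, Jensen's inequality and the triangle inequality give

$$
\sigma^2\le\sum_j\sigma_j^2,\qquad\delta\le\sqrt N L_{\max},\qquad\kappa\le L+L_{\max}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\Lambda=L/Q+\kappa+\delta\sqrt{S-1}$. If $0<\eta\le1/(2Q\Lambda)$, then*

$$
\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\frac{2\Delta}{\eta QES}+\frac{2\sigma^2}{P}. \tag{2}
$$

*For every $R\ge2$ and $Q\ge1$, the remaining parameters can be chosen so that RTDCD uses at most $R$ rounds and*

$$
\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le 18\Big(\frac{\delta\sigma\Delta}{R}\Big)^{2/3}+\frac{16(L/Q+\kappa)\Delta+6\sigma^2}{R}. \tag{3}
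$$

The leading term of (3) decays as $R^{-2/3}$, against $R^{-1/2}$ in (1). Local steps reduce the second term until $Q$ is about $L/\kappa$. This ratio can be large. For instance, adding the same block-separable regularizer to every $f_p$ can increase $L$ arbitrarily while leaving $\sigma$, $\delta$, and $\kappa$ unchanged.

The next assumption concerns only the samples and says nothing about how they are assigned to clients.

**Assumption 4.** Each $\nabla f_p$ is $\bar L$-Lipschitz, $\frac1M\sum_p\|\nabla f_p-\nabla\mathcal L\|^2\le\bar\sigma^2$ everywhere, and $\mathcal L(\theta^{\rm init})-\mathcal L_{\inf}\le\Delta$.

**Remark 2 (heterogeneous clients).** Let $\zeta$ consist of $B$ independent uniform samples, and use the weights $|\zeta_{k,j}|/B$. Then $G$ is the ordinary mini-batch gradient. Assumption 4 gives Assumptions 1–3 with $L=\bar L$, $\sigma^2=\bar\sigma^2/B$, $\delta^2=\bar L^2/B$, and $\kappa\le2\bar L$. For every assignment of samples to clients, the leading term of (3) is therefore $18(\bar L\bar\sigma\Delta/(BR))^{2/3}$.

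**Remark 3 (small datasets).** In the setting of Remark 2, take $P=S=\lceil M/B\rceil$ and let calibration sweep the dataset, so that $v^0$ is exact. The proof of (2) then applies with $\sigma=0$. For $R\ge2P$, it gives the bound $16(\bar L/Q+\kappa+\bar L\sqrt M/B)\Delta/R$.

## 5 Communication Complexity

We now count bits in the standard interactive model. In a *protocol*, all silos know the functions $h_j$ and $\ell$ and share randomness, and each silo knows its own data. Computation and communication inside a silo are free. The silos exchange arbitrary self-delimiting binary messages for any number of rounds, and then hub $j$ outputs $\hat\theta_j$.

To send embeddings with finite precision, we need some regularity of the model.

**Assumption 5.** For some $A\ge1$ and all $j$ and $p$, the map $h_j(\cdot\,;X_j^{(p)})$, its Jacobian, $\nabla\ell(\cdot\,;y^{(p)})$, and $\nabla^2\ell(\cdot\,;y^{(p)})$ are $A$-Lipschitz. Moreover, for all $\theta$,

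$$
\frac1M\sum_p\|h_j(\theta_j;X_j^{(p)})\|^2\le A\,(1+\mathcal L(\theta)-\mathcal L_{\inf}).
$$

The conditions on $\ell$ hold for the squared, logistic, and softmax cross-entropy losses. The last condition holds, for example, when the embeddings are bounded.

**Theorem 2.** *Let Assumptions 4 and 5 hold, and let $0<\epsilon\le\min\{\bar\sigma,\bar L\Delta/\bar\sigma\}$. A quantized version of RTDCD produces an $\epsilon$-stationary output in $O(\bar L\Delta/\epsilon^2)$ rounds. The expected number of bits broadcast by each hub is*

$$
O\Big(b\,\frac{d\,\bar L\Delta\bar\sigma}{\epsilon^3}\Big),\qquad\text{where }\ b=\log\Big(2+\frac{ANd(1+\Delta)}{\min\{1,\bar\sigma,\bar L\}}\Big).
$$

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\bar L,\bar\sigma,\Delta>0$ and $d\ge1$, and let*

$$
0<\epsilon\le c_0\min\{\bar L\Delta/\bar\sigma,\ \bar\sigma^3/(\bar L\Delta)\}.
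$$

*There are a two-silo model with loss $\ell(z;y)=\|z-y\|^2$ and a finite family of datasets, each with $M=O(\bar L^2\Delta^2/\epsilon^4)$ samples, such that:*

1. *Every dataset in the family satisfies Assumptions 4 and 5, with $A$ depending only on $\bar L,\bar\sigma,\Delta$, and $d$.*
2. *Any protocol whose output is $\epsilon$-stationary on every dataset in the family exchanges, on one of them, at least $c_0\,d\,\bar L\Delta\bar\sigma/\epsilon^3$ bits in expectation.*

The two bounds differ only by the factor $O(b)$, which does not depend on $\epsilon$. The lower bound extends to any $N\ge2$ by adding silos with $h_j\equiv0$. It extends to any numbers of clients because communication within a silo is free. With one client per silo, the hard instances also satisfy the assumptions of [1].

In these instances, silo 2 holds about $1/\epsilon$ secret strings of about $1/\epsilon^2$ bits each. A scalar embedding can pull a group of silo 1's parameters toward one string, but doing so uses the whole variance budget. Testing with a fingerprint whether a group is already in place is much cheaper. The objective tests every group and directs the pull at the first one that fails. At any approximately stationary point, silo 1's parameters therefore encode all of the strings.

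**Remark 4.** Suppose each round carries at most $W$ bits. For large $R$, Theorem 3 shows that the worst-case value of $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2$ after $R$ rounds is $\Omega\big((d\bar L\Delta\bar\sigma/(WR))^{2/3}\big)$. The hard dataset grows with $R$, as Remark 3 leads one to expect.

## 6 Conclusion

The $O(R^{-1/2})$ guarantee for two-tier federated learning improves to $O(R^{-2/3})$ under the same assumptions. Among guarantees that do not depend on the size of the dataset, this exponent is optimal: for smooth models, $\Theta(\epsilon^{-3})$ bits are necessary and sufficient. These are worst-case results, and we have not evaluated RTDCD experimentally. The optimal dependence on $N$, and on $M$ for small datasets, remains open.

## Appendix A: Proof of Theorem 1 and Supporting Lemmas

Fix an epoch and define

$$
e^s=v^s-\nabla\mathcal L(\theta^s),\qquad U_s=\sum_{q<Q}\|u^{s,q}\|^2,\qquad Z_s=\sum_{q<Q}\|\nabla\mathcal L(w^{s,q})\|^2 .
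$$

By the Cauchy–Schwarz inequality,

$$
\|w^{s,q}-\theta^s\|^2\le\eta^2q\,U_s\qquad(0\le q\le Q). \tag{4}
$$

### A.1 Proof of Supporting Lemmas

The first lemma is the usual bound for a recursive estimator [10, 11].

**Lemma 1.** $\ \mathbb E\|e^s\|^2\le\sigma^2/P+\delta^2\sum_{r<s}\mathbb E\|\theta^{r+1}-\theta^r\|^2$.

*Proof.* Given $\theta^0$, the vector $e^0$ is an average of $P$ independent centered vectors with second moment at most $\sigma^2$. For $s\ge1$, the mini-batch of round $s$ is independent of $(\theta^s,\theta^{s-1},e^{s-1})$. By Assumption 2, the increment $e^s-e^{s-1}$ has conditional mean zero and conditional second moment at most $\delta^2\|\theta^s-\theta^{s-1}\|^2$. The second moments therefore add. ∎

**Lemma 2.** *In every training round,*

$$
\tfrac2\eta\big[\mathcal L(\theta^{s+1})-\mathcal L(\theta^s)\big]\le-Z_s+2Q\|e^s\|^2-(1-\eta L-\eta^2Q^2\kappa^2)\,U_s .
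$$

*Proof.* Write $w=w^{s,q}$ and $u=u^{s,q}$. Smoothness gives

$$
\begin{aligned}
\tfrac2\eta\big[\mathcal L(w-\eta u)-\mathcal L(w)\big]&\le-2\langle\nabla\mathcal L(w),u\rangle+\eta L\|u\|^2\\
&=-\|\nabla\mathcal L(w)\|^2-(1-\eta L)\|u\|^2+\|u-\nabla\mathcal L(w)\|^2 .
\end{aligned}
$$

The vector $u-\nabla\mathcal L(w)-e^s$ is the one bounded in Assumption 3, and it vanishes when $q=0$. Hence (4) gives

$$
\|u-\nabla\mathcal L(w)\|^2\le2\|e^s\|^2+2\kappa^2\eta^2q\,U_s .
$$

Sum over $q<Q$ and use $2\sum_{q<Q}q\le Q^2$. ∎

### A.2 Proof of Theorem 1

Let $S'\le S$. Lemma 1 and (4) give

$$
\sum_{s<S'}\mathbb E\|e^s\|^2\le\frac{S'\sigma^2}{P}+\delta^2(S-1)\eta^2Q\sum_{s<S'}\mathbb EU_s .
$$

The nonnegative numbers $a_1=L/(Q\Lambda)$, $a_2=\kappa/\Lambda$, and $a_3=\delta\sqrt{S-1}/\Lambda$ sum to one. The condition on $\eta$ thus implies

$$
\eta L+\eta^2Q^2\kappa^2+2\eta^2Q^2\delta^2(S-1)\le\frac{a_1}2+\frac{a_2^2}4+\frac{a_3^2}2\le\frac12 .
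$$

Summing Lemma 2 over $s<S'$, we obtain

$$
\sum_{s<S'}\mathbb E\big[Z_s+\tfrac12U_s\big]\le\frac2\eta\,\mathbb E\big[\mathcal L(\theta^0)-\mathcal L(\theta^{S'})\big]+\frac{2QS'\sigma^2}{P}. \tag{5}
$$

Take $S'=S$, sum over the epochs, and divide by $ESQ$. This proves (2).

For (3), let $S_*=(\sigma^2R/(\delta\Delta))^{2/3}$, read as $\infty$ if $\delta\Delta=0$. Choose

$$
P=S=\min\{\lfloor S_*\rfloor+1,\lfloor R/2\rfloor\},\qquad E=\lfloor R/(2S)\rfloor,\qquad\eta=1/(2Q\Lambda).
$$

Then $R/4\le ES\le R/2$, so the right side of (2) is at most $16\Lambda\Delta/R+2\sigma^2/S$. The choice of $S$ gives

$$
\frac{\delta\Delta\sqrt{S-1}}{R}\le\Big(\frac{\delta\sigma\Delta}R\Big)^{2/3},\qquad\frac{\sigma^2}S\le\Big(\frac{\delta\sigma\Delta}R\Big)^{2/3}+\frac{3\sigma^2}R,
$$

and (3) follows. ∎

## Appendix B: Proof of Theorem 2 and Supporting Lemmas

Set $A'=3N^2A^3\sqrt d$ and $\tau=\min\{\bar\sigma,\bar L\}/(4A')$. For $k\ge0$, let $[x]_k$ be the vector obtained by rounding each coordinate of $x$ down to a multiple of $\tau2^{-k}$. Note that $[x]_k$ determines $[x]_i$ for all $i\le k$.

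### B.1 Proof of Supporting Lemmas

**Lemma 3 (randomized telescoping [17, 18]).** *Suppose $\|\Psi_k-\Psi\|\le\nu2^{-k}$ for all $k\ge0$. Let $\Pr(T=k)=2^{-k}$ for $k\ge1$, and set $\hat\Psi=\Psi_0+2^T(\Psi_T-\Psi_{T-1})$. Then $\mathbb E\hat\Psi=\Psi$ and $\|\hat\Psi-\Psi\|\le4\nu$.*

*Proof.* We have $\|\Psi_k-\Psi_{k-1}\|\le3\nu2^{-k}$, which gives the norm bound. The mean is the absolutely convergent series $\Psi_0+\sum_{k\ge1}(\Psi_k-\Psi_{k-1})=\Psi$. ∎

Fix a sample $p$, two models $\theta$ and $\theta'$, and a positive number $\varrho\ge\|\theta'-\theta\|$. Suppressing $p$, put

$$
x_j=h_j(\theta_j),\qquad z_j=\frac{h_j(\theta'_j)-h_j(\theta_j)}{\varrho},\qquad x=\sum_jx_j,\qquad z=\sum_jz_j .
$$

Let $J$ and $J'$ be the Jacobians of $\sum_jh_j$ at $\theta$ and $\theta'$. Then

$$
\nabla f_p(\theta)=J^\top\nabla\ell(x), \tag{6}
$$

$$
\nabla f_p(\theta')-\nabla f_p(\theta)=(J'-J)^\top\nabla\ell(x)+J'^\top\big[\nabla\ell(x+\varrho z)-\nabla\ell(x)\big]. \tag{7}
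$$

**Lemma 4.** *Replacing every $x_j$ and $z_j$ by $[x_j]_k$ and $[z_j]_k$ changes the right side of (6) by at most $A'\tau2^{-k}$. It changes the right side of (7) by at most $A'\varrho\tau2^{-k}$.*

*Proof.* Assumption 5 gives $\|J\|,\|J'\|,\|z\|\le\sqrt NA$ and $\|J'-J\|\le A\varrho$. Rounding moves each of $x$ and $z$ by at most $N\sqrt d\,\tau2^{-k}$. The right side of (6) is $\sqrt NA^2$-Lipschitz in $x$, which gives the first claim.

For (7), first change $x$ with $z$ fixed. Since $\nabla^2\ell$ is $A$-Lipschitz, the bracket is $A\varrho\|z\|$-Lipschitz in $x$. The whole expression is therefore $(A^2+NA^3)\varrho$-Lipschitz in $x$. Then change $z$, in which the expression is $\sqrt NA^2\varrho$-Lipschitz. The two constants sum to at most $3NA^3\varrho$. ∎

### B.2 Proof of Theorem 2

*The protocol.* Run RTDCD with the sampling of Remark 2 and

$$
Q=1,\qquad P=S=B=\Big\lceil\frac{4\bar\sigma}\epsilon\Big\rceil,\qquad\eta=\frac1{6\bar L},\qquad E=\Big\lceil\frac{24\bar L\Delta}{S\epsilon^2}\Big\rceil .
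$$

The condition on $\epsilon$ gives $S\le5\bar\sigma/\epsilon$ and $ES\le29\bar L\Delta/\epsilon^2$. Since $Q=1$, we have $u^{s,0}=v^s$, so embeddings are needed only to form $v^s$.

Let $\varrho_0=\bar\sigma/(\bar LS\sqrt N)$. In a training round $s\ge1$, write $\theta'=\theta^s$ and $\theta=\theta^{s-1}$. Each hub first announces the integer $k_j=\lfloor\|\theta_j'-\theta_j\|/\varrho_0\rfloor+1$. All hubs set $\varrho=\varrho_0(\sum_jk_j^2)^{1/2}$, so that

$$
\|\theta'-\theta\|^2\le\varrho^2\le2\|\theta'-\theta\|^2+2N\varrho_0^2 .
$$

For each sampled $p$, the hubs draw an independent $T$ from the shared seed. Hub $j$ broadcasts $[x_j]_T$ in a calibration round, and both $[x_j]_T$ and $[z_j]_T$ in a training round. The exact quantity (6) or (7) is replaced by the estimate of Lemma 3, where $\Psi_k$ is its version rounded at level $k$. The client that holds $p$ in silo $j$ can compute block $j$ of this estimate.

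*Accuracy.* By Lemmas 3 and 4, the estimates are unbiased. Counting the randomness of both $p$ and $T$, one calibration estimate has variance at most $2\bar\sigma^2$. One training estimate has variance at most

$$
\bar L^2\|\theta'-\theta\|^2+\bar L^2\varrho^2\le3\bar L^2\|\theta'-\theta\|^2+2\bar\sigma^2/S^2 .
$$

After averaging over $B$ samples, the last term contributes at most $2\bar\sigma^2/(BS)$ over an epoch. The proof of Lemma 1 therefore gives its conclusion with $\sigma^2=4\bar\sigma^2/B$ and $\delta^2=3\bar L^2/B$.

For these values $\Lambda\le3\bar L$, so (5) and (2) hold. Each of the two terms of (2) is at most $\epsilon^2/2$.

*Bits.* Encode a coordinate $\xi$ at level $T$ by an Elias code for $\lfloor\xi/\tau\rfloor$, followed by $T$ binary digits. Since $\mathbb ET=2$, this takes $O(\log(2+|\xi|/\tau))$ bits in expectation.

Summing (5) up to any round shows that every model $\theta^s$ satisfies

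$$
\mathbb E\mathcal L(\theta^s)-\mathcal L_{\inf}\le\Delta+\eta ES\sigma^2/P\le3\Delta .
$$

Samples are drawn afresh, so Assumption 5 gives $\mathbb E\|x_j\|^2\le A(1+3\Delta)$. Also $\|z_j\|\le A$. By Jensen's inequality, each sampled $p$ costs a hub $O(bd)$ bits in expectation.

By (5), the average of $\mathbb EU_s$ over all training rounds is at most $2\epsilon^2$. Since $\varrho_0\ge\epsilon/(5\bar L\sqrt N)$, the integers $k_j$ have average expected size $O(\sqrt N)$. They cost $O(b)$ bits per round on average.

The protocol draws at most $2ESB=O(\bar L\Delta\bar\sigma/\epsilon^3)$ samples, which gives the stated total. ∎

## Appendix C: Proof of Theorem 3 and Supporting Lemmas

Auxiliary symbols in this appendix are local to it. We first construct a normalized instance with $d=1$ and initial point $0$, for integers $n\ge1$ and $m\ge\max\{16,n^2\}$. All constants in $O(\cdot)$ are absolute.

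Call a $C^2$ function *tame* if its value, gradient norm, and Hessian operator norm are $O(1)$, whatever the dimension. A product of boundedly many tame functions is tame. So is a finite sum of uniformly tame functions with pairwise disjoint supports and coefficients in $[-1,1]$.

We use the following functions.

- The bump $\phi(y)=(1-9\|y\|^2)_+^3$ is tame and is supported on $\|y\|\le1/3$.
- Let $\rho(y)=\chi(\|y\|)\,y$, where $\chi$ is a fixed smooth $[0,1]$-valued function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Then $\|\rho\|\le3$, and $\langle\rho(\cdot),c\rangle$ is tame for every unit vector $c$.
- Let $\psi(a)=\sqrt{1+a^2}-1$ and $W(y)=\psi((\|y\|-1)_+)$. Both are nonnegative, convex, and $1$-Lipschitz, with $1$-Lipschitz gradients.
- Fix a smooth $\Gamma:\mathbb R\to[0,1]$ with $\Gamma(a)=0$ for $|a|\le1/4$ and $\Gamma(a)=1$ for $|a|\ge1/2$. For $s\in\mathbb R^n$, define the *gates*
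$$\pi_i(s)=\phi\big(1-\Gamma(s_1),\dots,1-\Gamma(s_{i-1}),\Gamma(s_i)\big).$$

The gates are tame because the inner map acts coordinatewise. Their supports are disjoint: for $i<l$, we have $\Gamma(s_i)\le1/3$ on the support of $\pi_i$ and $\Gamma(s_i)\ge2/3$ on the support of $\pi_l$.

Let $c=(c_1,\dots,c_n)$ be unit vectors of any common dimension, let $x=(x_1,\dots,x_n)$ be vectors of that dimension, and let $s,t\in\mathbb R^n$. Define

$$
\begin{aligned}
r(x,s,t)&=\sum_i\big[W(x_i)+\psi(s_i)+\psi(t_i)\big],\\
I_c(x,s,t)&=\sum_i(2+\sin s_i)(2+\sin t_i)\,\phi(x_i-c_i),\qquad V_c=r-I_c .
\end{aligned}
$$

Put $e_i=\|x_i-c_i\|$. Since $W$ is convex and $W(c_i)=0$,

$$
\langle\nabla_{x_i}V_c,\,x_i-c_i\rangle\ge W(x_i)+54(1-9e_i^2)_+^2\,e_i^2\ge0. \tag{8}
$$

Call the index $i$ *near* if $e_i\le1/30$ and *far* if $e_i\ge3/10$.

### C.1 Proof of Supporting Lemmas

The first lemma shows that, close to stationarity, the gates select the first vector that is out of place.

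**Lemma 5.** *Let $\lambda\ge0$. Suppose that for every $i$, the quantities $\|\nabla_{x_i}V_c+\lambda(x_i-c_i)\|$, $|\partial_{s_i}V_c|$, and $|\partial_{t_i}V_c|$ are at most $\tau_0=10^{-5}$. Then:*

1. *Every index is near or far, and $\|x_i\|\le1.01$.*
2. *If $i$ is far, then $\langle-c_i,x_i-c_i\rangle\ge e_i/10$.*
3. *If $i$ is the first far index, then $\pi_i(s)=\pi_i(t)=1$ and all other gates vanish at $s$ and $t$. If no index is far, all gates vanish at $s$ and $t$.*

*Proof.* By (8), we have $W(x_i)\le\tau_0e_i$ and $54(1-9e_i^2)_+^2e_i\le\tau_0$. For $e_i\in[1/30,3/10]$, the left side of the second inequality is at least $54(0.19)^2/30>\tau_0$. So $i$ is near or far.

Let $a=(\|x_i\|-1)_+$. Since $e_i\le a+2$, the first inequality gives $\psi(a)/(a+2)\le\tau_0$. This ratio is increasing in $a$ and exceeds $2\cdot10^{-5}$ at $a=0.01$. This proves part 1.

For a far index,

$$
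\langle-c_i,x_i-c_i\rangle=\tfrac12(e_i^2+1-\|x_i\|^2)\ge\tfrac12(e_i^2-0.0201)\ge e_i/10,
$$

which is part 2.

For part 3, note that

$$
\partial_{s_i}V_c=\psi'(s_i)-\cos s_i\,(2+\sin t_i)\,\phi(x_i-c_i).
$$

If $i$ is far, then $\phi(x_i-c_i)<0.007$. Hence $|\psi'(s_i)|<0.022$, so $|s_i|<1/4$ and $\Gamma(s_i)=0$.

If $i$ is near, then $\phi(x_i-c_i)>0.97$. In this case $|s_i|\le1/2$ would give $\partial_{s_i}V_c\le0.45-0.87\cdot0.97<-\tau_0$. Hence $\Gamma(s_i)=1$.

The same reasoning applies to $t_i$. Part 3 now follows from the definition of the gates. ∎

We need two codes. The first is a set $\mathcal C\subset\{\pm m^{-1/2}\}^m$ with pairwise distances at least $1$ and $|\mathcal C|\ge\exp(m/8)$. A greedy choice gives such a set. Indeed, by Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $\exp(-m/8)$ of the cube.

The second code assigns to each $c\in\mathcal C^n$ a *fingerprint* $c^\sharp\in\{\pm D^{-1/2}\}^D$ such that

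$$
|\langle c^\sharp,\tilde c^\sharp\rangle|\le\xi/n\qquad\text{whenever }c\ne\tilde c. \tag{9}
$$

Here $\xi\le1/2$ is an absolute constant fixed in Lemma 7, and $D=m\lceil3n^3/\xi^2\rceil$. Independent random fingerprints satisfy (9) with positive probability: there are fewer than $4^{nm}/2$ pairs, and each fails with probability at most $2\exp(-3nm/2)$. By (9), distinct fingerprints are at distance at least $1$.

For $c\in\mathcal C$, let $c^\sharp$ mean $(c,\dots,c)^\sharp$. We write $\operatorname{sg}_k(c)$ for the sign of the $k$th coordinate of $c^\sharp$.

The secret of silo 2 is $u=(u^1,\dots,u^n)$, where each $u^a\in\mathcal C^n$. Write $u^\sharp=((u^1)^\sharp,\dots,(u^n)^\sharp)$. The parameter blocks are

$$
\theta_1=\big(nz,\ ns^0,\ (x^a,s^a)_{a=1}^n\big),\qquad\theta_2=\big(nt^0,\ (t^a)_{a=1}^n\big),
$$

where $z\in(\mathbb R^D)^n$, $x^a\in(\mathbb R^m)^n$, and all $s^a,t^a\in\mathbb R^n$. **Because of the factors $n$, each derivative in $z$, $s^0$, or $t^0$ is divided by $n$ when we differentiate in $\theta$.**

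For a constant $\gamma\in(0,1)$, $c\in\mathcal C^n$, and $y\in\mathbb R^D$, define

$$
\begin{aligned}
Y_c(x,s,t)&=\sum_{i,l}\pi_i(s)\pi_l(t)\langle\rho(x_i),c_l\rangle,\\
H_c(x,y,s,t)&=I_c(x,s,t)+\gamma Y_c(x,s,t)+n\,\phi(x-c)\big(3+\langle\rho(y),c^\sharp\rangle\big),\\
F_u^0(\theta)&=nV_{u^\sharp}(z,s^0,t^0)+\gamma\sum_{a=1}^nr(x^a,s^a,t^a)-\gamma\sum_{a,b=1}^n\pi_a(s^0)\pi_b(t^0)H_{u^b}(x^a,z_a,s^a,t^b).
\end{aligned}
$$

In $H_c$, the factor $\phi(x-c)$ is the bump in $\mathbb R^{nm}$. The function $Y_c$ is tame, and $|H_c|$ and $\|\nabla_yH_c\|$ are $O(n)$.

The construction uses Lemma 5 at two levels. The outer gates select a group $a$. The inner gates then pull the vectors $x_i^a$ to $u_i^a$ one at a time. Once these are in place, the last term of $H$ pulls $z_a$ to the fingerprint of $u^a$.

**Lemma 6.** *If $\gamma$ is a sufficiently small absolute constant, then $\|\nabla F_u^0(\theta)\|\le\gamma^2/20$ implies $\|z_a-(u^a)^\sharp\|\le1/30$ for all $a$.*

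*Proof.* The gradient of $F_u^0$ in the coordinates $(nz,ns^0,nt^0)$ equals $\nabla V_{u^\sharp}(z,s^0,t^0)$ plus a vector of norm $O(\gamma)$. For small $\gamma$, Lemma 5 therefore applies to $V_{u^\sharp}$ with $\lambda=0$. We must show that no index is far.

Suppose that $a$ is the first far index. Write $c=u^a$ and $(x,s,t)=(x^a,s^a,t^a)$. By Lemma 5(3), the gradient of $F_u^0$ in $(x,s,t)$ is $\gamma\mathbf g$, where

$$
\mathbf g=\nabla V_c+\big(\lambda(x-c),0,0\big)-\gamma\nabla Y_c,\qquad\lambda=54n(1-9\|x-c\|^2)_+^2\big(3+\langle\rho(z_a),c^\sharp\rangle\big)\ge0 .
$$

Thus $\|\mathbf g\|\le\gamma/20$. Since $Y_c$ is tame, Lemma 5 also applies to $V_c$ with this $\lambda$ when $\gamma$ is small.

Suppose this second application has a first far index $i$. The map $\rho$ is the identity near $x_i$, so $\nabla_{x_i}Y_c=c_i$. By (8) and Lemma 5(2), the $x_i$-block of $\mathbf g$ has inner product at least $\gamma/10$ with the unit vector $(x_i-c_i)/e_i$. This contradicts $\|\mathbf g\|\le\gamma/20$.

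Hence every inner index is near, and $\nabla_xY_c=0$. Summing (8) over $i$ gives

$$
50\|x-c\|^2\le\langle\mathbf g,(x-c,0,0)\rangle\le\frac\gamma{20}\|x-c\| .
$$

So $\|x-c\|\le10^{-3}$ and $\phi(x-c)>1/2$.

Finally, since $\|z_a\|\le1.01$, the gradient of $F_u^0$ in the coordinates $nz_a$ is

$$
\nabla_{z_a}V_{u^\sharp}-\gamma\,\phi(x-c)\,c^\sharp .
$$

The index $a$ is far. By (8) and Lemma 5(2), the component of this vector along $z_a-c^\sharp$ exceeds $\gamma/20$. This contradicts the hypothesis. ∎

We fix this $\gamma$. The next lemma realizes a small perturbation of $F_u^0$ as a least-squares problem with scalar embeddings.

**Lemma 7.** *There are absolute constants $C_0,\epsilon_1>0$ and a two-silo model with $d=1$ and squared loss such that the following holds. For each $u$ there is a dataset of $6nD$ samples, with zero labels and objective $F_u$, with these properties.*

1. *The data of silo 1 do not depend on $u$.*
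2. *Each sample loss has gradient norm at most $C_0\sqrt m$, and its gradient is $C_0\sqrt m$-Lipschitz. Also, $F_u(0)-\inf F_u\le C_0n^2$.*
3. *A fixed function of $\theta_1$ returns $u$ whenever $\|\nabla F_u(\theta)\|\le\epsilon_1$.*
4. *Let $K=n^2+\sqrt m$. Each embedding and its gradient are $O(\sqrt K)$-Lipschitz, and the square of each embedding is $O(K+F_u(\theta)-\inf F_u)$.*

*Proof.* We define four families of pairs $(\alpha(\theta_1),\beta(\theta_2))$, where family $\nu$ has weight $\Lambda_\nu$.

Family 1 is indexed by $(a,k)\in[n]\times[D]$, with $\Lambda_1=n^2$:

$$
\alpha=(2+\sin s_a^0)\sum_{c\in\mathcal C^n}\operatorname{sg}_k(c)\,\phi(z_a-c^\sharp),\qquad\beta=(2+\sin t_a^0)\operatorname{sg}_k(u^a).
$$

Family 2 is indexed by $(i,k)\in[n]\times[D]$, with $\Lambda_2=\gamma n$:

$$
\alpha=\sum_a\pi_a(s^0)(2+\sin s_i^a)\sum_{c\in\mathcal C}\operatorname{sg}_k(c)\,\phi(x_i^a-c),\qquad\beta=\sum_b\pi_b(t^0)(2+\sin t_i^b)\operatorname{sg}_k(u_i^b).
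$$

Family 3 is indexed by $k\in[m]$, with $\Lambda_3=\gamma^2\sqrt m$:

$$
\alpha=\sum_{a,i}\pi_a(s^0)\pi_i(s^a)\,\rho(x_i^a)_k,\qquad\beta=\sum_{b,l}\pi_b(t^0)\pi_l(t^b)\,\sqrt m\,(u_l^b)_k .
$$

Family 4 is indexed by $k\in[D]$, with $\Lambda_4=\gamma n$:

$$
\alpha=\sum_a\pi_a(s^0)\sum_{c\in\mathcal C^n}\operatorname{sg}_k(c)\,\phi(x^a-c)\big(3+\langle\rho(z_a),c^\sharp\rangle\big),\qquad\beta=\sum_b\pi_b(t^0)\operatorname{sg}_k(u^b).
$$

In each of these expressions the summands have disjoint supports, so every $\alpha$ and $\beta$ is tame. No $\alpha$ depends on $u$. In family 1, the gradients in $\theta$ are $O(1/n)$ and the Hessians are $O(1/n^2)$.

Split $nr(z,s^0,t^0)+\gamma\sum_{a=1}^nr(x^a,s^a,t^a)$ by ownership as $r_1(\theta_1)+r_2(\theta_2)$. Each $r_j$ is nonnegative and vanishes at $0$. Its gradient has norm $O(n)$ and is $1$-Lipschitz. Write $\operatorname{avg}_\nu$ for the average over family $\nu$, and set

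$$
\tilde F_u=r_1+r_2-\sum_{\nu=1}^4\Lambda_\nu\operatorname{avg}_\nu(\alpha\beta).
$$

*Comparison with $F_u^0$.* Family 3 reproduces the $Y$ terms of $F_u^0$ exactly. In the other families, averaging over $k$ turns each product of signs into the inner product of two fingerprints.

This inner product equals $1$ when $c=u^a$ in family 1, when $c=u_i^b$ in family 2, and when $c=u^b$ in family 4. These terms reproduce $nI_{u^\sharp}$, the $I$ terms of $H$, and the last terms of $H$, respectively.

By (9), every other term has a coefficient of size at most $\xi/n$. These terms contribute the following to $\tilde F_u-F_u^0$:

- Family 1 contributes $\xi$ times a sum of $n$ functions, each with gradient $O(1/n)$.
- Family 2 contributes $\gamma\xi/n$ times a sum of $n$ tame functions.
- Family 4 contributes $\gamma\xi$ times a tame function.

Thus $\|\nabla\tilde F_u-\nabla F_u^0\|=O(\xi)$ everywhere. Choose $\xi$ so that this is at most $\epsilon_1:=\gamma^2/40$.

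*The dataset.* Use six groups of $nD$ samples. Group $\nu\le4$ lists the indices of family $\nu$ equally often, which is possible because $m$ divides $D$. Its embeddings are

$$
h_1=\sqrt{3\Lambda_\nu}\,\alpha,\qquad h_2=-\sqrt{3\Lambda_\nu}\,\beta .
$$

In group $4+j$, silo $j$ has embedding $\sqrt{6q_j}$ and the other silo has embedding $0$, where

$$
q_1=CK+r_1-\tfrac12\sum_\nu\Lambda_\nu\operatorname{avg}_\nu(\alpha^2),\qquad q_2=CK+r_2-\tfrac12\sum_\nu\Lambda_\nu\operatorname{avg}_\nu(\beta^2).
$$

The absolute constant $C$ is chosen so that $q_j\ge K$.

Silo 1's feature for a sample is its index. Silo 2's features are the index and $u$. The functions $h_1$ and $h_2$ are then the same for all $u$, and part 1 holds. The objective is

$$
F_u=q_1+q_2+\tfrac12\sum_\nu\Lambda_\nu\operatorname{avg}_\nu\big((\alpha-\beta)^2\big)=\tilde F_u+2CK .
$$

If $\|\nabla F_u\|\le\epsilon_1$, then $\|\nabla F_u^0\|\le\gamma^2/20$. By Lemma 6, rounding each $z_a$ to the nearest fingerprint recovers $u$. This proves part 3.

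*Regularity.* In family 1, the functions $\Lambda_1\alpha^2$, $\Lambda_1\beta^2$, and $\Lambda_1\alpha\beta$ have gradients $O(n)$ and Hessians $O(1)$. In the other families, the corresponding gradients and Hessians are $O(\Lambda_\nu)$. Together with $n\le\sqrt m$ and the bounds on $r_j$, this gives the bounds on the sample losses in part 2.

We also have $|\tilde F_u-r_1-r_2|=O(n^2)$. Indeed, $\Lambda_\nu\le n^2$ for $\nu\ne3$, and family 3 contributes the $Y$ terms, which are $O(1)$. It follows that $F_u(0)-\inf F_u=O(n^2)$, which completes part 2. It also follows that $r_1+r_2\le F_u-\inf F_u+O(n^2)$, which gives the bound on the squared embeddings in part 4.

The Lipschitz bounds in part 4 hold in groups 1–4 because $\Lambda_\nu\le K$. They hold in groups 5 and 6 by the chain rule, because $q_j\ge K$ while $q_j$ and $\nabla q_j$ are $O(K)$-Lipschitz. ∎

### C.2 Proof of Theorem 3

*Scaling.* Set

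$$
\mu=\frac{2\epsilon}{\epsilon_1},\qquad w=\frac{\bar\sigma}{\bar L},\qquad m=\Big\lfloor\Big(\frac{\bar\sigma}{C_0\mu}\Big)^2\Big\rfloor,\qquad n=\Big\lfloor\Big(\frac{\bar L\Delta}{C_0\mu\bar\sigma}\Big)^{1/2}\Big\rfloor .
$$

Multiplying the two upper bounds on $\epsilon$ shows that $\epsilon\le c_0\bar\sigma$. For small $c_0$, we therefore have $n\ge1$ and $m\ge\max\{16,n^2\}$, and

$$
n^2m=\Omega(\bar L\Delta\bar\sigma/\epsilon^3),\qquad M=6nD=O(n^4m)=O(\bar L^2\Delta^2/\epsilon^4).
$$

Take $d$ copies of the instance in Lemma 7, with secrets $\mathbf u=(u_{(1)},\dots,u_{(d)})$ and separate parameters $\theta_{(1)},\dots,\theta_{(d)}$. Let coordinate $l$ of each embedding be $\sqrt{\mu w/d}$ times the embedding of copy $l$, evaluated at $\vartheta_l=\sqrt d\,\theta_{(l)}/w$. Then

$$
\mathcal L(\theta)=\frac{\mu w}d\sum_lF_{u_{(l)}}(\vartheta_l),\qquad\|\nabla\mathcal L(\theta)\|^2=\frac{\mu^2}d\sum_l\|\nabla F_{u_{(l)}}(\vartheta_l)\|^2 . \tag{10}
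$$

By Lemma 7(2), every sample gradient has norm at most $\mu C_0\sqrt m\le\bar\sigma$ and Lipschitz constant at most $\mu C_0\sqrt m/w\le\bar L$. The initial gap is at most $\mu wC_0n^2\le\Delta$. So Assumption 4 holds.

We have $\mu wK=O(\Delta+\bar\sigma^2/\bar L)$, and $w$ does not depend on $\epsilon$. Lemma 7(4) therefore gives Assumption 5 with $A$ depending only on $\bar L,\bar\sigma,\Delta$, and $d$. This proves part 1.

*Information.* Draw the $d$ secrets independently and uniformly. Each has entropy $n^2\log_2|\mathcal C|\ge n^2m/6$ bits. Run any protocol whose output is $\epsilon$-stationary on the whole family. Let $p_l$ be the probability that the decoder of Lemma 7(3) recovers $u_{(l)}$ from $\hat\theta_1$. By (10) and Markov's inequality,

$$
\frac1d\sum_l(1-p_l)\le\frac{\epsilon^2}{\mu^2\epsilon_1^2}=\frac14 .
$$

Write $\mathsf I$ for mutual information and $\mathsf H$ for entropy. Independence of the secrets and Fano's inequality give

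$$
\mathsf I(\mathbf u;\hat\theta_1)\ge\sum_l\mathsf I(u_{(l)};\hat\theta_1)\ge\sum_l\Big(p_l\,\frac{n^2m}6-1\Big)\ge d\Big(\frac{n^2m}8-1\Big)\ge\frac{d\,n^2m}{16}.
$$

Let $\Pi$ be the transcript and let $\mathcal R$ be all the randomness of the protocol, which is independent of $\mathbf u$. The data of silo 1 are fixed, so $\hat\theta_1$ is a function of $(\Pi,\mathcal R)$. Given $\mathcal R$, the possible transcripts form a prefix-free set. Hence

$$
\mathbb E|\Pi|\ge\mathsf H(\Pi\mid\mathcal R)\ge\mathsf I(\mathbf u;\Pi,\mathcal R)\ge\mathsf I(\mathbf u;\hat\theta_1)\ge\frac{d\,n^2m}{16}=\Omega\Big(\frac{d\,\bar L\Delta\bar\sigma}{\epsilon^3}\Big).
$$

Some dataset in the family costs at least this average. Decreasing $c_0$ if necessary proves part 2. ∎
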